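\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\scX}{\mathcal{X}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\es}{e_{\rm sep}}
\newcommand{\ej}{e_{\rm joint}}
\newcommand{\TV}{{\rm TV}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Price of Non-Crossing in Spline and Polynomial Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint quantile regression fits all quantile curves at once and forbids them to cross. We ask whether curves that can each be approximated well by a given set of predictors can also be approximated well jointly. For splines in one covariate, of any degree and with any knots, we prove that non-crossing families attain the classical unconstrained approximation order. No density and no regularity in the quantile level are needed. The same statement fails for cubic splines in two covariates. For a fixed set of predictors and a bounded response, a level-by-level error $\epsilon$ can force a joint error of order $\epsilon^\theta$. We show that the sharp exponent is $(2k-2)/(4k-5)$ for polynomials of degree $k\ge2$, $2d/(4d-1)$ for trigonometric polynomials of order $d$, and $2/3$ for predictor domains with a smooth boundary. For cubic splines it is $1/2$, the worst value possible.
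\end{abstract}

\section{Introduction}

Linear quantile regression \citep{KB} describes the $\tau$-th conditional quantile of a response by a plane $\beta_0(\tau)+x^T\beta(\tau)$. The predictors $x=x(t)$ are often spline or polynomial transforms of a covariate $t$. Planes fitted one level at a time may cross, and joint methods avoid this by searching only among ordered families \citep{BRW,RFD,TK}. \citet{YT} parametrize these families over an arbitrary convex predictor domain $\scX$. Motivated by a B-spline regression, they argue that $\scX$ should be the convex hull of the predictors and not an enclosing rectangle.

Their consistency theorem assumes that the true quantiles are exactly linear in $x$. Spline predictors, however, are chosen because they make each quantile curve \emph{nearly} linear in $x$. Suppose that every true quantile curve is within $\epsilon$ of a plane. The true curves do not cross. Is there a non-crossing family of planes that is about equally close to them?

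For $N$ levels, successive upward shifts remove all crossings at a cost of order $N\epsilon$, but this says nothing about a continuum of levels. The theory of misspecified and series quantile regression \citep{ACF,BCCF} approximates each level separately. Rearrangement \citep{CFG} restores order but leaves the linear model. Ordering the B-spline coefficients \citep{DG} stays in the model but saturates at second order \citep{dBD}. Bounds for non-crossing networks \citep{Shen} assume smoothness jointly in the level and the covariate. Shape preserving spline approximation \citep[e.g.,][]{KLP} constrains a single function, whereas here the constraint ties together infinitely many. We know of no earlier answer to the question.

In this paper we give two answers. If the quantile curves are smooth in a single covariate, then non-crossing splines approximate them at the full unconstrained order as the mesh is refined (Theorem \ref{t:jackson}). This fails with two covariates (Theorem \ref{t:two}). If the predictors are held fixed, then the joint error can be a fractional power of $\epsilon$. Theorem \ref{t:exp} finds that power for polynomials, trigonometric polynomials and cubic splines. The loss applies to every non-crossing estimator and does not vanish in large samples (Corollary \ref{c:est}).

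Several tools are borrowed. Summation by parts along a path of mixtures is used in online learning by \citet{LS}, and \citet{WZZ} extend it to polytopes through Lipschitz barycentric coordinates. Lemma \ref{l:crit} follows that pattern with approximate coordinates. The zero counting in Lemma \ref{l:greedy} is standard in one-sided approximation \citep{BD}. Exponential clocks are a known device for stable rounding \citep{BNS}. Clustered measures with matching moments are familiar from lower bounds for mixtures \citep{HK,WY}.

\section{Distance to the non-crossing model}

\subsection{Two approximation errors}

Let the covariate range over a compact set $S$. Let $V$ be the span of linearly independent continuous functions $1,x_1,\ldots,x_p$ on $S$, with the supremum norm $\|\cdot\|$. Let $\scX\subset\bbR^p$ be the convex hull of $x(S)$, translated so that $0$ is an interior point. We identify $V$ with the affine functions on $\scX$, which preserves both norm and order. A linear functional on $V$ is \emph{positive} if it is non-negative on non-negative functions. Such a functional has the form $q\mapsto mq(y)$ with $m\ge0$ and $y\in\scX$, and so is given by a finitely supported measure on $S$. Functionals carry the dual norm.

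A conditional quantile function is a family $Q=(Q_\tau)_{0<\tau<1}$ of functions on $S$ that is non-decreasing in $\tau$. Define
\[
\es(Q)=\sup_\tau\inf_{b\in V}\|Q_\tau-b\|,\qquad
\ej(Q)=\inf_c\sup_\tau\|Q_\tau-c_\tau\|,
\]
where $c$ ranges over \emph{non-crossing} families, that is, $c_\tau\in V$ and $c_\tau\le c_{\tau'}$ for $\tau<\tau'$. The model of \citet{YT} consists of differentiable, strictly ordered families of this kind. We write $\lesssim$ for inequality up to a constant, and $\asymp$ when this holds in both directions.

\subsection{Characterizing nearly ordered planes}

For functionals $\mu_1,\ldots,\mu_N$ and functions $b_0,\ldots,b_N$, put $\mu_0=\mu_{N+1}=0$ and
\begin{equation}\label{e:parts}
\Gamma(\mu,b)=\sum_{i=1}^N\mu_i(b_{i-1}-b_i)=\sum_{i=0}^N(\mu_{i+1}-\mu_i)(b_i),\qquad
\TV(\mu)=\sum_{i=0}^N\|\mu_{i+1}-\mu_i\|.
\end{equation}

\begin{lemma}\label{l:dual}
Let $b_0,\ldots,b_N\in V$. There exist $c_0\le\cdots\le c_N$ in $V$ with $\max_i\|b_i-c_i\|\le\delta$ if and only if $\Gamma(\mu,b)\le\delta\,\TV(\mu)$ for all positive $\mu_1,\ldots,\mu_N$.
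\end{lemma}

\begin{proof}
\underline{If part.} Suppose there is no such $c$. The compact convex set of increments $(c_i-c_{i-1})_{i=1}^N$ with $\max_i\|b_i-c_i\|\le\delta$ then misses the closed cone of non-negative $N$-tuples. Separation gives positive $\mu_i$ with $\Gamma(\mu,c)>0$ for all these $c$. The minimum over $c$ equals $\Gamma(\mu,b)-\delta\,\TV(\mu)$, a contradiction.

\noindent\underline{Only if part.} Since $\Gamma(\mu,c)\le0$, we have $\Gamma(\mu,b)\le\Gamma(\mu,b-c)\le\delta\,\TV(\mu)$.
\end{proof}

By Tychonoff's theorem, a bound that holds for every finite set of levels also holds for $\ej$. Our lower bounds come from alternating between two increments that vanish at nearby points of $\scX$.

\begin{lemma}\label{l:alt}
For $l=1,2$, let $q_l\in V$ satisfy $0\le q_l\le1/2$, and let $\nu_l$ be a probability measure with $\nu_l(q_l)=0$. Suppose that $q_1+q_2\ge m>0$ and that $\|\nu_1-\nu_2\|\le\rho$ as functionals on $V$. For every $N\ge1$ there are a conditional quantile function $0\le Q\le1$ and planes $b_\tau\in V$ with $\|Q_\tau-b_\tau\|\le m/N$, such that every non-crossing $c$ satisfies
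\[
\int_0^1\|b_\tau-c_\tau\|\,d\tau\ge\frac{m}{2+2N\rho}.
\]
\end{lemma}

\begin{proof}
Take any function $g$ with $(m-q_1)_+\le g\le\min(m,q_2)$. Starting from $b_0=0$, define $b_1,\ldots,b_{2N}$ by adding $(q_1-m)/N$ and $q_2/N$ in turn. Put $Q_i=b_i+g/N$ for odd $i$ and $Q_i=b_i$ for even $i$. Then $0=Q_0\le\cdots\le Q_{2N}\le1$.

The sequence $\mu=(\nu_1,\nu_2,\ldots,\nu_1,\nu_2)$ has $\Gamma(\mu,b)=m$. So, by \eqref{e:parts}, any ordered $c_0,\ldots,c_{2N}$ satisfy $\sum_iw_i\|b_i-c_i\|\ge m$, where $w_0=w_{2N}=1$ and $w_i=\rho$ otherwise. Divide $(0,1)$ into consecutive intervals with lengths proportional to $w_i$, and let $(Q_\tau,b_\tau)=(Q_i,b_i)$ on the $i$-th interval. Apply the inequality to the averages of $c_\tau$ over these intervals.
\end{proof}

This $Q$ is a step function of $\tau$. Since the bound is an integral, it is almost unchanged if we smooth $Q$ slightly in $\tau$ and mix it with a small multiple of $\tau$. The response then has a conditional density.

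\subsection{A small example with a circular $\scX$}

The error $\es$ refers to the best fit at each level. The following example shows that the gap also arises against the ordinary Koenker--Bassett fit. Let $X$ be uniform on the unit disc, let $U$ be uniform on $(0,1)$ and independent of $X$, and for small $\eta>0$ put
\[
Y=b_U(X),\qquad b_\tau(x)=(1-\eta)\tau+x^T\!\int_0^\tau v(s)\,ds,\qquad v(s)=(\cos s,\sin s)^T.
\]
For $s<s'$ we have $b_{s'}-b_s\ge a(s'-s)^3-\eta(s'-s)$ on the disc, with an absolute constant $a>0$. Hence the true quantiles are within $O(\eta^{3/2})$ of $b_\tau$, and $P(Y\le b_\tau(x)\mid x)-\tau=O(\eta^{1/2})$. This last difference vanishes for $|x|<1-\eta$, so the expected check loss has gradient $O(\eta^{3/2})$ at $b_\tau$.

The conditional density is at least $1/2$ between $b_0(x)$ and $b_1(x)$. For $\tau\in[1/4,3/4]$, the expected loss is therefore uniformly strongly convex on a ball of fixed radius about $b_\tau$. Its minimizer, the Koenker--Bassett limit, is thus within $O(\eta^{3/2})$ of the truth.

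Now fix a smooth probability density $\psi$ supported in $[1/4,3/4]$. Any non-crossing $c$ has $\int\psi(\tau)\,(dc_\tau)(-v(\tau))\ge0$, while the same integral for $b$ equals $-\eta$. Integration by parts gives $\int_{1/4}^{3/4}\|c_\tau-b_\tau\|\,d\tau\gtrsim\eta$. So separate fits have bias $O(\eta^{3/2})$, and every joint fit has bias at least of order $\eta$.

\section{Spline predictors on a fine mesh}

\subsection{One covariate}

\begin{theorem}\label{t:jackson}
Let $V$ be the $C^{k-1}$ splines of degree $k\ge1$ on a partition of $S=[0,1]$ whose longest interval has length $h$. Let $0\le r\le k$. Suppose that every $Q_\tau$ belongs to $C^r[0,1]$ and that $|Q_\tau^{(r)}(t)-Q_\tau^{(r)}(t')|\le\Delta$ whenever $|t-t'|\le h$. Then
\[
\ej(Q)\le C_k\,h^r\Delta,
\]
where $C_k$ depends only on $k$.
\end{theorem}

This is the Jackson bound for approximating a single function with no constraint. Curves that are uniformly H\"older smooth of order $s\le k+1$ have joint error $O(h^s)$. The response may have atoms, its support may have gaps, and the curves may touch.

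It matters that order is imposed only on $\scX$. Ordering the B-spline coefficients amounts to imposing it on a larger simplex. For uniform cubic splines with small $h$, the function $(t-1/2)^2$ has a coefficient at most $-h^2/12$. The family $Q_\tau(t)=\tau(t-1/2)^2$ is therefore at distance $\gtrsim h^2$ from that smaller model, although Theorem \ref{t:jackson} gives $O(h^4)$ over a whole $C^4$ ball.

We use the following facts from \citet[Chapters IX--XII]{dB}. The B-splines $B_j$, with repeated end knots, are non-negative, sum to one, and have supports of length at most $(k+1)h$. The coefficients of $b=\sum_jb[j]B_j$ satisfy
\begin{equation}\label{e:stable}
|b[j]|\lesssim\sup\{|b(t)|:t\in{\rm supp}\,B_j\}.
\end{equation}
Finally, $\es(Q)\lesssim h^r\Delta$ under the hypothesis of the theorem. All constants in this subsection depend only on $k$.

The proof first solves the problem locally with polynomials.

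\begin{lemma}\label{l:greedy}
Let $f_0\le\cdots\le f_N$ be $C^r$ functions on a compact interval $I$. There are polynomials of degree at most $r$ with $P_0\le\cdots\le P_N$ and $0\le f_i-P_i\le|I|^r\,{\rm osc}_If_i^{(r)}$ on $I$.
\end{lemma}

\begin{proof}
Put $P_{-1}=\min f_0$. Let $P_i$ maximize $\int_IP$ among polynomials of degree at most $r$ with $P_{i-1}\le P\le f_i$. Put $R=f_i-P_i\ge0$, and count each zero $z$ of $R$ with its multiplicity $m_z$, capped at $r+1$.

Suppose that $\sum m_z\le r$. Interior multiplicities are then even, so $\Omega(t)=\prod|t-z|^{m_z}$ is a polynomial on $I$ of degree at most $r$. The ratio $R/\Omega$ extends to a positive continuous function. We could therefore add a small multiple of $\Omega$ to $P_i$, contrary to maximality.

Hence $\sum m_z\ge r+1$. By Rolle's theorem each of $R,R',\ldots,R^{(r)}$ has a zero in $I$. The bound follows, because $R^{(r)}$ and $f_i^{(r)}$ differ by a constant.
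\end{proof}

Joining these local solutions with a partition of unity would take us out of $V$. We instead split the functionals of Lemma \ref{l:dual}. The splitting is non-linear and is constructed in Appendix \ref{a:split}.

\begin{lemma}\label{l:split}
There are intervals $I_l\subset S$ of length $\lesssim h$, and a rule that writes every positive functional as a sum of linear functionals $\mu=\sum_l\mu^l$, with all $\mu^l=0$ when $\mu=0$, such that
\begin{enumerate}
\item[(i)] $\mu^l(B_j)=0$ unless ${\rm supp}\,B_j\subset I_l$;
\item[(ii)] $\sum_{l,j}|\mu^l(B_j)-\tilde\mu^l(B_j)|\lesssim\|\mu-\tilde\mu\|$ for all positive $\mu,\tilde\mu$;
\item[(iii)] $\mu^l(P)\ge0$ for every polynomial $P$ of degree at most $k$ that is non-negative on $I_l$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:jackson}]
Fix levels $\tau_0<\cdots<\tau_N$ and splines $b_i$ with $\|Q_{\tau_i}-b_i\|\lesssim h^r\Delta$. Apply Lemma \ref{l:greedy} to the $Q_{\tau_i}$ on each $I_l$, obtaining polynomials $P_i^l$. By \eqref{e:stable}, $|(b_i-P_i^l)[j]|\lesssim h^r\Delta$ whenever ${\rm supp}\,B_j\subset I_l$.

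Let $\mu_1,\ldots,\mu_N$ be positive, and split each of them by Lemma \ref{l:split}. Part (iii) gives $\Gamma(\mu^l,P^l)\le0$. Then \eqref{e:parts}, (i) and (ii) give
\[
\Gamma(\mu,b)\le\sum_l\Gamma(\mu^l,b-P^l)
\lesssim h^r\Delta\sum_{i,l,j}|(\mu^l_{i+1}-\mu^l_i)(B_j)|
\lesssim h^r\Delta\,\TV(\mu).
\]
Lemma \ref{l:dual} completes the proof.
\end{proof}

\subsection{Two covariates}

\begin{theorem}\label{t:two}
Let $V$ be the tensor product cubic splines on $S=[0,1]^2$ with uniform mesh $h$. For every small $h$ there is a conditional quantile function $Q$, whose covariate derivatives of orders $0$ to $4$ are bounded by an absolute constant, with
\[
\es(Q)\le h^4\qquad\mbox{and}\qquad\ej(Q)\gtrsim h^{15/4}.
\]
\end{theorem}

\begin{proof}
Put $\kappa=h^{5/4}$, $u=4t_1/h$ and $v=t_2/\kappa$. Consider the non-negative cubics
\[
f_1=v(v-1)^2+u(u-2-2v)^2,\qquad f_2=v(v-1)^2+(u-1-2v)^2 .
\]
In the coordinates $(u,v)$, let $\nu_1$ put masses $1/8,3/4,1/8$ at $(0,0),(2,0),(4,1)$. Let $\nu_2$ put mass $1/2$ at each of $(1,0)$ and $(3,1)$. Then $\nu_l(f_l)=0$.

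The two measures lie in the cell $[0,h]^2$ and have the same moments in $u$ up to order three. Moving their atoms to the edge $t_2=0$ therefore makes them agree on $V$. Markov's inequality for polynomials gives $\|\nu_1-\nu_2\|\lesssim\kappa/h=h^{1/4}$.

There is an absolute $a_1\in(0,1)$ such that $f_1\ge a_1$ unless $u$ is within $1/4$ of $\{0,2,4\}$, and $f_2\ge a_1$ unless $u$ is within $1/4$ of $\{1,3\}$. Indeed, the first summand is bounded below unless $v$ is within $1/16$ of $0$ or $1$, and in that case the second is. Fix a smooth, compactly supported $\chi:\bbR\to[0,1]$ that equals one on the first of these two sets of $u$ and zero on the second.

The polynomials $\kappa^3f_l$ have bounded coefficients in $t$, so $q_l=a_2\kappa^3f_l\le1/2$ for an absolute $a_2\in(0,1)$. Apply Lemma \ref{l:alt} with $m=a_1a_2\kappa^3$ and $N=\lceil h^{-1/4}\rceil$, taking $g=m\chi(u)$ in its proof. We have $m/N\le h^4$ and $N\rho\lesssim1$, which gives both bounds. Each $Q_\tau$ is a cubic with bounded coefficients plus either $0$ or $(m/N)\chi(4t_1/h)$. Its derivatives are therefore bounded as claimed.
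\end{proof}

\section{Fixed predictor spaces}

\subsection{Sharp exponents}

We now fix $V$, allow constants to depend on it, and compare $\ej$ with $\es$ directly. For bounded responses define
\[
\omega(\epsilon)=\sup\{\ej(Q):0\le Q\le1,\ \es(Q)\le\epsilon\}.
\]
Alternatively, one may limit the heterogeneity of the response by requiring
\begin{equation}\label{e:H}
Q_{\tau'}(t)-Q_\tau(t)\le H\{Q_{\tau'}(t')-Q_\tau(t')\}\qquad\mbox{for all }\tau<\tau'\mbox{ and }t,t'\in S.
\end{equation}
For linear $Q$, finiteness of $H$ is equivalent to the lower bound on $\dot\beta_0+x^T\dot\beta$ assumed in the consistency theorem of \citet{YT}. Let $\Lambda(H)$ be the least constant such that $\ej(Q)\le\Lambda(H)\es(Q)$ for all $Q$ that satisfy \eqref{e:H}, bounded or not.

\begin{theorem}\label{t:exp}
For every $V$ we have $\omega(\epsilon)\lesssim\epsilon^{1/2}$ and $\Lambda(H)\lesssim H$. In the four cases below,
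\[
\omega(\epsilon)\asymp\epsilon^{\theta}\quad(\epsilon\downarrow0),\qquad
\Lambda(H)\asymp H^{1/\alpha}\quad(H\uparrow\infty),\qquad \theta=\frac{\alpha}{1+\alpha}.
\]
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llcc}
&Predictors&$\alpha$&$\theta$\\\hline
(a)&$\scX$ has a $C^2$ boundary and $p\ge2$&$2$&$\frac23$\\
(b)&trigonometric polynomials of order $d\ge1$ on the circle&$\frac{2d}{2d-1}$&$\frac{2d}{4d-1}$\\
(c)&polynomials of degree $k\ge2$ on $[0,1]$&$\frac{2k-2}{2k-3}$&$\frac{2k-2}{4k-5}$\\
(d)&cubic splines on $[0,1]$ with at least one interior knot&$1$&$\frac12$
\end{tabular}
\end{center}
\end{theorem}

A proof is given in Appendix \ref{a:exp}. Quadratic, cubic and quartic regression have exponents $2/3$, $4/7$ and $6/11$. Adding a single knot to a cubic gives the worst exponent that any predictor space can have. In particular, the right side of Theorem \ref{t:jackson} cannot be replaced by a multiple of $\es(Q)$.

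In practice order is imposed on the convex hull of the observed predictors. This does not remove the loss.

\begin{corollary}\label{c:est}
In cases (a)--(d), let the covariates be drawn independently from a distribution $P$ with support $S$. For every small $\epsilon$ there is a $Q$ with $0\le Q\le1$ and $\es(Q)\le\epsilon$ that has the following property. Any estimates $\hat c_{n,\tau}\in V$ that are ordered in $\tau$ at the $n$ observed covariates satisfy, almost surely,
\[
\liminf_{n\to\infty}\int_0^1\!\!\int_S|\hat c_{n,\tau}-Q_\tau|\,dP\,d\tau\ge a\,\epsilon^\theta,
\]
where $a>0$ depends only on $V$ and $P$.
\end{corollary}

\subsection{A local criterion}

The upper bounds come from a property of $\scX$: if two ordered planes nearly touch somewhere in a small ball, then they nearly touch at one point that depends only on the ball. For each $z\in\scX$ fix a finitely supported probability measure $\pi_z$ on $S$ that represents it, and put $\bar Q_\tau=\pi_0(Q_\tau)$.

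\begin{lemma}\label{l:crit}
Let $\alpha\ge1$ and $M\ge2$. Suppose that for every $x\in\scX$ and $0<\rho\le\rho_0$ there is a $z\in\scX$ with
\begin{equation}\label{e:anchor}
q(z)\le M\{q(y)+\rho^\alpha\|q\|\}\quad\mbox{for all }0\le q\in V\mbox{ and all }y\in\scX\mbox{ with }|y-x|\le\rho .
\end{equation}
Then $\ej(Q+\eta\bar Q)\lesssim\eta^{-1/\alpha}\es(Q)$ for every $Q$ and every $0<\eta\le1$.
\end{lemma}

\begin{proof}
After enlarging $M$, the hypothesis holds for all $\rho>0$. Since $0$ is interior, $\|q\|\le C_0q(0)$ for all $0\le q\in V$. An \emph{$\eta$-lift} is a map $y\mapsto\lambda_y$ from $\scX$ to finitely supported non-negative measures on $S$, with $\lambda_y(q)=q(y)+\eta q(0)$ on $V$. Let $L(\eta)$ be the infimum of the Lipschitz constants of $\eta$-lifts in total variation norm. We first show that $L(\eta)\lesssim\eta^{-1/\alpha}$ for $\eta\le1$.

For some $\eta_0\ge1$, the set $\scX/(1+\eta_0)$ lies in a simplex contained in $\scX$. Barycentric coordinates in that simplex show that $L$ is bounded on $[\eta_0,\infty)$.

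For $\eta\le\eta_0$ put $\eta_1=\eta/(4M\eta_0)$, $\rho=(\eta_1/C_0)^{1/\alpha}$ and $\gamma=1-1/(2M)$. Cover $\scX$ by finitely many $\rho$-balls centered in $\scX$, with a subordinate partition of unity that satisfies $\sum_a|\psi_a(y)-\psi_a(\tilde y)|\lesssim|y-\tilde y|/\rho$. Let $z_a$ be the point supplied by \eqref{e:anchor} for ball $a$. For $y$ in that ball, the functional $q\mapsto q(y)+\eta_1q(0)-q(z_a)/M$ is positive and has mass $\gamma_1=1+\eta_1-1/M$. Hence $y_a=(y-z_a/M)/\gamma_1$ belongs to $\scX$. Given an $(\eta/\gamma)$-lift $\lambda'$, put
\[
\lambda_y=\sum_a\psi_a(y)\{M^{-1}\pi_{z_a}+\gamma_1\lambda'_{y_a}\}.
\]
This is a lift with parameter $\eta_1+\gamma_1\eta/\gamma\le\eta$, and adding a multiple of $\pi_0$ makes it an $\eta$-lift. Each expression in braces has bounded mass. Its Lipschitz constant is at most that of $\lambda'$, because the two factors $\gamma_1$ cancel. Therefore
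\[
L(\eta)\le L(\eta/\gamma)+C\eta^{-1/\alpha}.
\]
Iterating and summing the geometric series proves the claim.

Extend an $\eta$-lift to positive functionals by sending $q\mapsto mq(y)$ to $m\lambda_y$. The extension also has Lipschitz constant $\lesssim\eta^{-1/\alpha}$, since $m|y-\tilde y|\le|my-\tilde m\tilde y|+|m-\tilde m||\tilde y|$. Fix finitely many levels and planes $b_i$ with $\|Q_{\tau_i}-b_i\|\le\es(Q)$. For positive $\mu_i$ with lifts $\lambda_i$,
\[
\Gamma(\mu,b+\eta b(0))=\Gamma(\lambda,b)\le\Gamma(\lambda,b-Q)\lesssim\eta^{-1/\alpha}\es(Q)\,\TV(\mu).
\]
The plane $b_i+\eta b_i(0)$ is within $2\es(Q)$ of $Q_{\tau_i}+\eta\bar Q_{\tau_i}$, so Lemma \ref{l:dual} gives the result.
\end{proof}

A triangulation of a polytope gives a Lipschitz lift with $\eta=0$, as in \citet{WZZ}. The last step of the proof then shows that $\ej\lesssim\es$. This covers a single linear predictor, linear splines, and predictors that fill a rectangle.

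\section{Discussion}

Two arguments are commonly given for a linear quantile model: the predictors form a rich sieve, or each quantile looks nearly linear. For splines in one covariate, the first argument carries over to joint estimation on the predictor hull with no further assumptions. The second does not carry over by itself. It needs a bound on heterogeneity, and $\Lambda(H)$ gives the exact order of the resulting loss. Our bad examples have conditional densities with sharp peaks that move with the quantile level, and we do not claim that such laws are typical.

Some questions remain. We have not determined the true order for tensor product splines, and the exponent $15/4$ in Theorem \ref{t:two} need not be sharp. The constant $C_k$ produced by our proof of Theorem \ref{t:jackson} is very large. Finally, our upper bounds describe the best member of the joint model. We have not shown that a misspecified likelihood selects a comparably good one.

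\appendix
\section{Technical details}

\subsection{Proof of Lemma \ref{l:split}}\label{a:split}

Rescale $S$ to $[0,J]$ so that $h=1/(k+1)$. Each B-spline then has support of length at most one. Choose a \emph{site} $t_j\in{\rm supp}\,B_j$ and write $\mu_j=\mu(B_j)\ge0$. Put $K=3k$, $n=2^K+1$ and $W=2nw$, where the large constant $w=w(k)$ is chosen last.

If $J<6W$, use the single piece $\mu^0=\mu$ with $I_0=[0,J]$. Otherwise let $z_l=3lW$, $1\le l\le L$, be the positive multiples of $3W$ not exceeding $J-3W$. Put $z_0=0$, $z_{L+1}=J$ and $I_l=[z_l-W,z_{l+1}+W]\cap[0,J]$ for $0\le l\le L$. For $1\le l\le L$, \emph{zone} $l$ is the union of the \emph{cells} $(z_l+(a-1)w,z_l+aw]$, $-n<a\le n$. A site in $[z_l,z_{l+1}]$ that is outside all zones gives its whole mass $\mu_j$ to $\mu^l(B_j)$. A site in zone $l$ divides its mass between $\mu^{l-1}$ and $\mu^l$ as follows.

\medskip\noindent\underline{Dividing a zone.} Let $m_a$ be the sum of $\mu_j$ over the sites in cell $a$. Let $\bar m$ be the $(K+1)$-th largest of these sums, and put $m_a'=(m_a-\bar m)_+$. Call cell $a$ \emph{heavy} if $m'_a>0$. At most $K$ cells are heavy.

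Let the heavy cells arrive at independent exponential times with rates $m_a'$, and label them on arrival. If the $s$-th arrival $a$ has an earlier arrival $a'$ with $|a-a'|\le2^{K-s}$, it copies that label. Otherwise it takes the label $1\{a>0\}$.

By induction, after $s$ arrivals any two labeled cells at distance at most $2^{K-s}$ have the same label. Indeed, the candidates for copying at step $s$ are within $2^{K-s+1}$ of one another, so they agree. Consequently adjacent heavy cells have equal labels. A label is copied over a total distance less than $2^K$. So the leftmost cell, if heavy, has label $0$, and the rightmost cell, if heavy, has label $1$.

Let $\psi_a$ be the expected label, with $\psi_a=0$ if $a$ is not heavy. Define $\Psi_a\in[0,1]$ by
\[
m_a\Psi_a=m_a'\psi_a+(m_a-m'_a)/2,
\]
with $\Psi_a=0$ if $m_a=0$. For a site in cell $a$ of zone $l$, set $\mu^l(B_j)=\Psi_a\mu_j$ and $\mu^{l-1}(B_j)=(1-\Psi_a)\mu_j$. All remaining values $\mu^l(B_j)$ are zero. The pieces sum to $\mu$, and (i) holds.

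\medskip\noindent\underline{Proof of (ii).} Consider two rate vectors $m',\tilde m'$ at $\ell_1$ distance $\delta$. Couple the clocks of each cell through a common clock with the smaller rate and an extra clock for the difference. The label of $a$ depends only on the order of the arrivals up to and including $a$. It is therefore the same in both systems if the common clock of $a$ rings before all the extra clocks. This gives $\min(m'_a,\tilde m'_a)|\psi_a-\tilde\psi_a|\le\delta$, and so $|m'_a\psi_a-\tilde m'_a\tilde\psi_a|\le2\delta$.

The map $m\mapsto m'$ is Lipschitz, and hence so is $m\mapsto m_a\Psi_a$. Summing over the sites in cell $a$,
\[
\sum_j|\Psi_a\mu_j-\tilde\Psi_a\tilde\mu_j|\le2\sum_j|\mu_j-\tilde\mu_j|+|m_a\Psi_a-\tilde m_a\tilde\Psi_a|.
\]
Now sum over cells and zones. Since $\|\sum_j\pm B_j\|\le1$, we have $\sum_j|\mu_j-\tilde\mu_j|\le\|\mu-\tilde\mu\|$, and (ii) follows.

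\medskip\noindent\underline{Proof of (iii).} Fix $l$ and a non-zero polynomial $P$ as in (iii). Constants in this step do not depend on $w$. For sites in the one or two zones that border piece $l$, define the \emph{reserve} $v_j=\mu_j(m_a-m_a')/m_a$, read as zero if $m_a=0$. Put $v_j=0$ for all other sites. Then $\mu^l(B_j)$ is the expectation of
\[
\nu_j=\chi_j(\mu_j-v_j)+v_j/2 .
\]
Here $\chi_j$ is the label in zone $l$, one minus the label in zone $l+1$, one on the rest of $[z_l,z_{l+1}]$, and zero elsewhere. Its value in a cell that is not heavy is immaterial. It suffices to prove $\sum_j\nu_jP[j]\ge0$ for each realization of the labels. Call a site \emph{active} if $\mu_j>v_j$. By the properties of the labels, active sites less than $w$ apart have the same $\chi_j$.

Apply \eqref{e:stable} to $P-P(t_j)$. This shows that, for some $D=D(k)$,
\begin{equation}\label{e:far}
|P[j]-P(t_j)|\le|P(t_j)|/2\quad\mbox{if $t_j$ is farther than $D$ from all complex roots of $P$.}
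\end{equation}
Let $U$ be the set of real points within $D+2$ of a root. Take $w>2k(D+2)$, so that every component of $U$ is shorter than $w$. For $t_j\in U$, let $\chi'_j$ be the common value of $\chi$ at the active sites of its component, or zero if there are none. For $t_j\notin U$, let $\chi'_j=0$ inside the bordering zones and $\chi_j'=\chi_j$ outside them.

We claim that the spline $f=\sum_j\chi_j'P[j]B_j$ is non-negative. At a point $t$, only sites in $[t-1,t+1]$ contribute. We may suppose that one of them has $\chi'_j=1$, and then $[t-1,t+1]\cap[0,J]\subset I_l$. If one of these sites is within $D$ of a root, then $[t-1,t+1]\subset U$ and $f(t)=P(t)\ge0$. Otherwise all their coefficients $P[j]$ are non-negative by \eqref{e:far}. This proves the claim, and so $\mu(f)\ge0$.

It remains to show that $\sum_jd_jP[j]\ge0$, where $d_j=\nu_j-\chi_j'\mu_j$. Outside the bordering zones $d_j=0$. Inside them, $|d_j|=v_j/2$ for $t_j\in U$, and $d_j\ge v_j/2$ for $t_j\notin U$.

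Fix one such zone and let $A$ be the supremum of $P$ on it. By scaling and equivalence of norms, $|P'|\lesssim A/w$ on the complex disc of radius $W$ about its center. Hence $|P[j]|\lesssim A/w$ at its sites in $U$. The total reserve of the zone is at most $2n\bar m$, so these sites contribute at least $-C\bar mA/w$. All its other sites make non-negative contributions.

At least $3k+1$ cells of the zone have reserve exactly $\bar m$, and each root is within $w/2$ of at most three cells. One of these cells is therefore at distance at least $w/2$ from all roots. It misses $U$, and factoring $P$ shows that $P\ge(1+4n)^{-k}A$ on it. By \eqref{e:far} it contributes at least $(1+4n)^{-k}\bar mA/4$. This is at least $C\bar mA/w$ when $w$ is large. \qed

\subsection{An auxiliary result on quadrature}

In this subsection $\|P\|$ is the Euclidean norm of the coefficients of $P$, and constants depend only on $d$ and $R$.

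\begin{lemma}\label{l:kernel}
Let $d\ge1$, $n\in\{d,d+1\}$ and $0<g\le1$. Let $\sigma$ be a probability measure with infinite support in $[-R,R]$. At least one of the following holds.
\begin{enumerate}
\item[(i)] There are $u_0\in[-R,R]$ and a polynomial $K$ of degree less than $n$, with $\sigma(K^2)\lesssim1$ and $\|K\|\lesssim g^{1-d}$, such that $|\sigma(KP)-P(u_0)|\lesssim g^d\|P\|$ whenever $\deg P\le n$.
\item[(ii)] We have $n=d+1$. Moreover $\sigma(P^2)\gtrsim g^{2d-2}\|P\|^2$ whenever $\deg P\le d-1$, and $\sigma(P^2)\gtrsim g^{2d-1}\|P\|^2$ whenever $\deg P\le d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_j$ be the monic orthogonal polynomials of $\sigma$, and put $A_j^2=\sigma(p_j^2)$. Their zeros lie in $[-R,R]$, and $A_{j+1}\le RA_j$. The Gauss rule $\sigma_j$ is a probability measure on the zeros of $p_j$ that agrees with $\sigma$ up to degree $2j-1$. If $u_j$ is one of its nodes and has weight $w_j$, the Christoffel--Darboux formula \citep[Chapter III]{Sz} gives
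\[
K_j(u):=\sum_{l<j}\frac{p_l(u_j)p_l(u)}{A_l^2}=N_j\frac{p_j(u)}{u-u_j},\qquad
N_j=\frac{p_{j-1}(u_j)}{A_{j-1}^2},\qquad\sigma(K_j^2)=\frac1{w_j}.
\]
We only use nodes with $w_j\gtrsim1$. For these, $\|K_j\|\lesssim|N_j|\lesssim1/A_{j-1}$.

Write $P=P_1+(u-u_j)p_jP_2$ with $\deg P_1\le j$. Since $\sigma(K_jp_j)=0=p_j(u_j)$, we have $\sigma(K_jP_1)=P_1(u_j)=P(u_j)$. Thus
\begin{equation}\label{e:err}
|\sigma(K_jP)-P(u_j)|=|N_j\sigma(p_j^2P_2)|\lesssim|N_j|A_j^2\|P\|,
\end{equation}
and the left side vanishes when $j=n$.

Suppose first that $A_i\ge gA_{i-1}$ for all $1\le i\le d-1$. Then $A_{d-1}\ge g^{d-1}$, so a heaviest node of $\sigma_d$ has $|N_d|\lesssim g^{1-d}$. If $n=d$ or $A_d^2\le g^{2d-1}$, then $K_d$ satisfies (i) by \eqref{e:err}. Otherwise, expanding $P$ in the $p_j$ gives (ii).

Suppose instead that $i\le d-1$ is the first index with $A_i<gA_{i-1}$. Let $u_i$ be a heaviest node of $\sigma_i$, so that $w_i\ge1/d$ and $|N_i|\lesssim g^{1-i}\le g^{1-d}$. For $i<j\le n$, exactness of $\sigma_j$ gives
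\[
\sigma_j(K_i)=1,\qquad\sigma_j(K_i^2)\le d,\qquad\sigma_j\{(u-u_i)^2K_i^2\}=N_i^2A_i^2\le dg^2.
\]
By Cauchy--Schwarz, the region $|u-u_i|>2\sqrt d\,g$ contributes at most $1/2$ to $\sigma_j(|K_i|)$. Its complement therefore has $\sigma_j$-mass at least $1/(4d)$. So we can choose a node $u_j$ with $w_j\gtrsim1$ and $|u_j-u_i|\lesssim g$. For $i\le j<n$ these nodes satisfy
\begin{equation}\label{e:step}
|N_{j+1}|\,|N_j|A_j^2=|(u_{j+1}-u_j)K_j(u_{j+1})|\le\frac{|u_{j+1}-u_j|}{\sqrt{w_jw_{j+1}}}\lesssim g .
\end{equation}
Let $j\ge i$ be the first index for which $|N_j|A_j^2\le g^d$ or $j=n$. We have $|N_j|\lesssim g^{1-d}$, either because $j=i$ or by \eqref{e:step} at $j-1$. Hence $K_j$ satisfies (i).
\end{proof}

\subsection{Proofs of Theorem \ref{t:exp} and Corollary \ref{c:est}}\label{a:exp}

\noindent\underline{Upper bounds.} Suppose that \eqref{e:anchor} holds. If $0\le Q\le1$ and $\es(Q)\le\epsilon\le1$, Lemma \ref{l:crit} gives $\ej(Q)\le\eta+C\eta^{-1/\alpha}\epsilon$, and we take $\eta=\epsilon^\theta$. Under \eqref{e:H}, take $\eta=1/H$. Then $Q'=Q-\eta\bar Q/(1+\eta)$ is non-decreasing in $\tau$, $\es(Q')=\es(Q)$ and $Q'+\eta\bar Q'=Q$. Hence $\Lambda(H)\lesssim H^{1/\alpha}$.

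It remains to verify \eqref{e:anchor}. It always holds with $\alpha=1$ and $z=x$. This proves the general bounds and the upper bounds in (d).

In case (a), take $z=x$ if the $2\rho$-ball about $x$ lies in $\scX$. Then $2y-z\in\scX$, so $q(z)\le2q(y)$. Otherwise let $z$ be a boundary point nearest to $x$. The point $2y-z$ is within $6\rho$ of $z$ and on the inner side of the tangent plane at $z$. A ball of fixed radius inside $\scX$ touches the boundary at $z$, so $2y-z$ is within $O(\rho^2)$ of $\scX$. Thus $2q(y)-q(z)\ge-C\rho^2\|q\|$.

\medskip\noindent\underline{Verifying \eqref{e:anchor} in cases (b) and (c).} In case (b), put $n=d$. In case (c), put $n=k$ and $d=k-1$, and substitute $t=(1-\cos\vartheta)/2$. Then $V$ becomes the even trigonometric polynomials of order $n$, and we represent points of $\scX$ by symmetric probability measures on the circle.

Let $T_j$ be the real forms of degree $j$ in $\cos(\vartheta/2)$ and $\sin(\vartheta/2)$, with the $L^2$ norm $|\cdot|$ of the uniform distribution. By the Fej\'er--Riesz theorem, a non-negative trigonometric polynomial of order $n$ is a sum of two squares from $T_n$.

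By Carath\'eodory's theorem, $x$ is represented by a measure with at most $2n+2$ atoms. Choose $\vartheta_*\in[\pi/3,2\pi/3]$ at distance $\gtrsim1$ from these atoms. For small $g>0$ put $\delta=a_0g^{2d-1}$, where the constant $a_0\in(0,1]$ is fixed below. Spread the atoms over very short arcs, preserving symmetry in case (c), and call the result $\mu$. Let $G$ be its Gram operator on $T_n$, so that $\langle f,Gf'\rangle=\mu(ff')$.

If the arcs are short enough and $\rho$ is a small constant times $\delta$, every $y\in\scX$ with $|y-x|\le\rho$ has a representing measure $\mu'$ whose Gram operator satisfies $\|G'-G\|\le\delta$. Since $\rho^\alpha\asymp g^{2d}$, it suffices to find a positive functional $\nu$ of mass one, not depending on $y$, with
\begin{equation}\label{e:goal}
\nu(f^2)\lesssim\mu'(f^2)+g^{2d}|f|^2,\qquad f\in T_n .
\end{equation}

Put $\ell(\vartheta)=\sin\{(\vartheta-\vartheta_*)/2\}$ and $u=\cot\{(\vartheta-\vartheta_*)/2\}$. Then $T_j=\{\ell^jP(u):\deg P\le j\}$, and the norm of $\ell^jP(u)$ is comparable to the coefficient norm of $P$. On the support of $\mu$, $\ell^2$ is bounded below and $u$ is bounded. Put $Z=\mu(\ell^{2n})\asymp1$, and apply Lemma \ref{l:kernel} to the law $\sigma$ of $u$ under $\ell^{2n}\mu/Z$.

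Under alternative (i), let $\vartheta_0$ correspond to $u_0$, and put $\kappa=\ell^nK(u)/Z$. Then $|\kappa|\lesssim g^{1-d}$ and $\mu'(\kappa^2)\le\mu(\kappa^2)+\delta|\kappa|^2\lesssim1$. Writing ${\rm abs}$ for absolute value,
\[
{\rm abs}\,f(\vartheta_0)\le{\rm abs}\,\mu'(\kappa f)+\delta|\kappa||f|+Cg^d|f|\lesssim\mu'(f^2)^{1/2}+g^d|f| .
\]
So the point mass at $\vartheta_0$ satisfies \eqref{e:goal}. This settles case (b).

Under alternative (ii) we are in case (c), and $\mu(f^2)\gtrsim g^{2d-1}|f|^2$ on the hyperplane $\ell T_d$ of $T_n$. Choose $a_0$ so small that, by the min-max principle, all eigenvalues of $G$ except the least one, $\xi$, are at least $4\delta$. If $\xi\ge2\delta$, then $G\preceq2G'$ and we take $\nu=\mu$.

Otherwise, subtract $\xi$ times the uniform distribution from $\mu$ and normalize. This gives a positive functional $\nu$ with Gram operator $G_0/(1-\xi)$, where $G_0=G-\xi I$ and $\|G'-G_0\|\le3\delta$. The kernel of $G_0$ is one-dimensional, and its other eigenvalues are at least half of the corresponding eigenvalues of $G$. The operators $G$, $G_0$ and $G'$ preserve the even and odd subspaces of $T_n$, so we may prove \eqref{e:goal} on each subspace separately. On the one that does not contain the kernel, $G_0\preceq G\preceq2G'$.

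In the other subspace, a function that vanishes at $\vartheta_*$ also vanishes at $-\vartheta_*$. It therefore lies in $\ell(\vartheta)\ell(-\vartheta)T_{d-1}$. Both linear factors are bounded away from zero on the support of $\mu$. By (ii) and the min-max principle, the non-zero eigenvalues of $G_0$ on this subspace are $\gtrsim g^{2d-2}$. They are also at least $2\delta$.

For $f$ in this subspace, let $f_1$ be its component orthogonal to the kernel, and put $s=\langle f,G_0f\rangle^{1/2}$. Then $|f_1|\lesssim g^{1-d}s$ and $\langle f_1,G'f_1\rangle\le s^2+3\delta|f_1|^2\le5s^2/2$. Cauchy--Schwarz for $G'$ gives
\[
s^2=\langle f_1,G_0f\rangle\le\langle f_1,G'f\rangle+3\delta|f_1||f|\lesssim s\{\mu'(f^2)^{1/2}+g^d|f|\}.
\]
This proves \eqref{e:goal}.

\medskip\noindent\underline{Lower bounds.} For each small $a>0$ we supply the data of Lemma \ref{l:alt}, with $m\asymp\rho^\alpha$. The functions $q_l$ below are uniformly bounded, and are multiplied by a constant to make them at most $1/2$.

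(a) The boundary has positive curvature near a point farthest from the origin. For boundary points $y$ in that neighborhood, the distance $q_y$ to the tangent plane at $y$ satisfies $q_y(x)\gtrsim|x-y|^2$ on $\scX$. Two such points at distance $a$ give $\rho\asymp a$ and $m\asymp a^2$.

(b) Give the point $\vartheta_i=ia$, $0\le i\le2d-1$, the mass $2^{2-2d}\binom{2d-1}{i}$. Let $\nu_1$ and $\nu_2$ consist of the even and the odd points. Their difference is a finite difference of order $2d-1$, so we may take $\rho\asymp a^{2d-1}$. Let $q_l$ be the product of $1-\cos(\vartheta-\vartheta_i)$ over the atoms of $\nu_l$. Every $\vartheta$ is at distance at least $a/2$ from all the atoms of one of the two measures. So we may take $m\asymp a^{2d}$.

(c) Take the nodes $t_i=ia$ for $0\le i\le k-2$, and $t_{k-1}=\sqrt a$. The divided difference at these nodes is a uniformly bounded functional on $V$. Its coefficients alternate in sign and sum to zero, and the coefficient at $t_0$ has size $\asymp a^{-(k-3/2)}$. Normalize its positive and negative parts to probability measures $\nu_1,\nu_2$, numbered so that $\nu_2$ charges $t_{k-1}$. We may take $\rho\asymp a^{k-3/2}$.

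Let $q_l$ be the product of $(t-t_i)^2$ over the atoms of $\nu_l$, except that $t_0$ contributes the factor $t$. The degrees of $q_1$ and $q_2$ are $k-1$ and $k$. If $t$ is at distance at least $a/2$ from the atoms of $\nu_1$, then $q_1(t)\gtrsim a^{k-1}$. Otherwise $q_2(t)\gtrsim a^{k-2}(t-\sqrt a)^2\gtrsim a^{k-1}$. So we may take $m\asymp a^{k-1}$.

(d) Let $t_*$ be an interior knot and put $v=(t-t_*)/a$. Let $\nu_1$ put mass $1/2$ at each of $v=\pm1$. Let $\nu_2$ put masses $1/5$ and $4/5$ at $v=-2$ and $v=1/2$. Their means and variances agree, and members of $V$ have Lipschitz second derivatives, so we may take $\rho\asymp a^3$. Put $q_l=a^3f_l(v)$, where
\[
f_1(v)=(1-|v|)^2(1+2|v|),\qquad
f_2(v)=\begin{cases}(1-2v)^2(1+7v/4),&v\ge0,\\(1+v/2)^2(1-13v/4),&v\le0.\end{cases}
\]
We have $f_1=1-3v^2+2|v|^3$, and both branches of $f_2$ begin with $1-9v/4-3v^2$. So $q_1$ and $q_2$ belong to $V$. The $f_l$ are non-negative, have no common zero, and tend to infinity with $|v|$. So we may take $m\asymp a^3$.

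In all four cases we may decrease $m$ by a constant factor so that $m\le\rho^\alpha$. Choose $a$ so that $\rho=\epsilon^{1/(1+\alpha)}$, and let $N=\lceil1/\rho\rceil$. Lemma \ref{l:alt} gives $\|Q_\tau-b_\tau\|\le m\rho\le\epsilon$ and
\begin{equation}\label{e:low}
\int_0^1\|b_\tau-c_\tau\|\,d\tau\ge m/6\asymp\epsilon^\theta
\end{equation}
for every non-crossing $c$. Hence $\omega(\epsilon)\gtrsim\epsilon^\theta$.

Next add the constant $mi/(24N)$ to the $i$-th step of $Q$. The original increments lie between $0$ and $1/(2N)$, so \eqref{e:H} now holds with $H=1+12/m$. The new family has $\es\le m\rho$ and $\ej\ge m/12-m\rho$. Thus $\Lambda(H)\gtrsim1/\rho\asymp H^{1/\alpha}$. This proves Theorem \ref{t:exp}.

\medskip\noindent\underline{Proof of Corollary \ref{c:est}.} Use the $Q$ and $b$ of \eqref{e:low}. Almost surely, the convex hull of the observed predictors eventually contains $\scX/(1+\eta_n)$ for some $\eta_n\to0$. The family $\hat c_{n,\tau}+\eta_n\hat c_{n,\tau}(0)$ is then non-crossing on $\scX$. Since $\|b_\tau\|\le2$, \eqref{e:low} gives
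\[
(1+\eta_n)\int_0^1\|\hat c_{n,\tau}-b_\tau\|\,d\tau+2\eta_n\ge m/6 .
\]
The supremum and $L^1(P)$ norms are equivalent on $V$. Replacing $b_\tau$ by $Q_\tau$ costs at most $\epsilon=o(\epsilon^\theta)$, and the result follows. \qed

\end{document}
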